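# Sharp Bounds on the Exponential Convergence Rate of a Distributed Flow for Sylvester Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng, Zeng and Hong (2020) proposed a primal-dual flow with which $n$ agents, each holding row or column blocks of the data, compute a least squares solution of $AX+XB=C$. We show by a two-agent example that the explicit rate stated for this flow is incorrect, and we determine the true rate. Let $A$ and $B$ have spectral norm at most $\rho$, let the nonzero singular values of the Sylvester operator be at least $\sigma$, and suppose $\varepsilon=\sigma/\min\{\rho,\sqrt n\}\le 1/6$. On every connected weighted undirected graph, the worst-case time constant is $(1+O(\varepsilon))\,n(n+\rho^2D^2)/\sigma^2$, where $D$ is the biharmonic diameter of the graph. This holds for six of the eight block decompositions, and within a further factor of two for the other two. If the Laplacians in the Lagrangian may be replaced by other coupling matrices, then on every such graph the best worst-case half-life, at unit Lipschitz constant, has order $n^2\rho^2/\sigma^2$.

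*Keywords:* Sylvester equations, Distributed optimization, Primal-dual dynamics, Lower bounds, Biharmonic distance.

## 1. INTRODUCTION

Sylvester equations arise in stability analysis, output regulation and model reduction. When the coefficient matrices are spread over a network, the agents have to solve the equation by exchanging states with their neighbors. The usefulness of a solver then depends on how its rate changes with the equation, the number of agents and the graph.

Continuous-time distributed solvers were developed by Zeng et al. (2019) for $AXB=F$ and by Deng et al. (2019b) for Sylvester equations, with exponential convergence but no explicit rate. For solvable Sylvester equations, Deng et al. (2019a) found the limiting rate of a symmetric consensus and projection flow as the coupling gain tends to infinity. Cheng et al. (2020) gave one least squares flow for all eight row and column decompositions of $(A,B,C)$, and their main theorem states an explicit rate for it.

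That flow is a primal-dual dynamics. For strongly convex costs, rates of such dynamics were obtained from Lyapunov functions with a primal-dual cross term (Qu and Li, 2019; Ding and Jovanović, 2019), and tight worst-case bounds are known (Ozaslan and Jovanović, 2023). Exponential stability under weaker convexity was proved by Li and Nagahara (2024) and Ozaslan et al. (2024). Benzi and Simoncini (2006) studied the spectra of the underlying saddle point matrices. To our knowledge, these results do not give matching bounds, in terms of the equation and the graph, for a distributed least squares Sylvester solver.

This paper provides such bounds. It makes three contributions.

1) For every equation and every connected graph, we locate the time constant of the flow within an additive error that stays bounded as $\sigma\to0$ (Theorem 1). It follows that the rate stated by Cheng et al. (2020) can exceed the true rate by an arbitrarily large factor.

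2) For $\sigma\le\min\{\rho,\sqrt n\}/6$, we determine the order of the worst-case rate for all eight decompositions, and its exact leading constant for six of them (Theorem 2). The graph enters through its biharmonic diameter, which the Laplacian spectrum does not determine even up to a constant.

3) We show that no choice of coupling matrices brings the normalized worst-case half-life below order $n^2\rho^2/\sigma^2$, and that this order is attainable on every connected graph. On a ring, with $\sigma\le\rho/2$, the original flow needs at least order $n^4\rho^2/\sigma^2$ for any edge weights (Theorem 3).

Section 2 collects preliminaries, and Section 3 describes the flow. Section 4 proves the upper and lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Matrices

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|_2$ for the induced norm, and $H^+$ for the Moore–Penrose inverse. The $e_i$ are coordinate vectors, and $\mathbf 1\in\mathbb R^n$ is the all-ones vector.

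Network variables are stacks such as $\mathbf x=\mathrm{col}\{X_1,\dots,X_n\}$ with $X_i\in\mathbb R^{m\times r}$. A scalar matrix $H$ acts on stacks as $H\otimes I$, which we also denote by $H$. Thus $\mathbf 1U=\mathrm{col}\{U,\dots,U\}$ and $\mathbf 1^\top\mathbf x=\sum_iX_i$.

For a matrix $H$ with columns $p_1,\dots,p_n$, put $d(H)=\max_{i,j}\|p_i-p_j\|$. If $H\mathbf 1=0$, the columns sum to zero, so

$$\|p_i\|\le d(H),\qquad \|H\|_2^2\le\sum_i\|p_i\|^2=\frac1n\sum_{i<j}\|p_i-p_j\|^2\le\frac n2\,d(H)^2.\tag{1}$$

### 2.2 Graph theory

Throughout, the graph has $n\ge2$ nodes and is undirected and connected, with arbitrary positive edge weights. Its Laplacian $L$ has eigenvalues $0<\ell_2\le\dots\le\ell_n$.

The number $\|L^+(e_i-e_j)\|$ is the biharmonic distance between $i$ and $j$ (Lipman et al., 2010). Yi et al. (2018) used it to describe the variance of noisy second-order consensus. The *biharmonic diameter* is $D=d(L^+)$.

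### 2.3 Block decompositions

Let $P_1,\dots,P_n$ and $Q_1,\dots,Q_n$ be the coordinate projections given by partitions of $\{1,\dots,m\}$ and $\{1,\dots,r\}$ into nonempty blocks. Agent $i$ holds

- $\bar A_i=P_iA$ (rows) or $\bar A_i=AP_i$ (columns),
- $\bar B_i=Q_iB$ (rows) or $\bar B_i=BQ_i$ (columns),
- $\bar C_i=P_iC$ (rows) or $\bar C_i=CQ_i$ (columns).

These choices give eight decompositions. Define

$$R_iU=\bar A_iU+U\bar B_i,\qquad R=\mathrm{diag}\{R_1,\dots,R_n\},\qquad SU=\sum_iR_iU=AU+UB.$$

Set $\gamma=\sqrt2$ for the two decompositions that split $A$ by columns and $B$ by rows, and $\gamma=1$ for the other six.

**Lemma 1.** Let $\|A\|_2,\|B\|_2\le\rho$ and $H\mathbf 1=0$. Then, for every $U\in\mathbb R^{m\times r}$,

$$\|RH^\top\|_2\le2\rho\,d(H),\qquad \|HR\mathbf 1U\|\le d(H)\big(\gamma\rho\|U\|+\|SU\|\big).\tag{2}$$

**Proof.** Write $d=d(H)$. Orthogonality of the blocks shows that $\sum_i\|\bar A_iU\|^2$ and $\sum_i\|U\bar B_i\|^2$ are at most $\rho^2\|U\|^2$. Hence $\sum_i\|R_iU\|^2\le4\rho^2\|U\|^2$. For a stack $\boldsymbol\lambda=\mathrm{col}\{\Lambda_k\}$, the Cauchy–Schwarz inequality and (1) give

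$$\|RH^\top\boldsymbol\lambda\|^2\le\sum_i\|p_i\|^2\sum_k\|R_i\Lambda_k\|^2\le4\rho^2d^2\|\boldsymbol\lambda\|^2.$$

For the second bound, note that $HR\mathbf 1U=\sum_ip_i\otimes R_iU$. Every $Y\in\mathbb R^{m\times r}$ satisfies

$$\Big\|\sum_ip_i\otimes(P_iY-YQ_i)\Big\|^2=\sum_{i,j}\|p_i-p_j\|^2\|P_iYQ_j\|^2\le d^2\|Y\|^2.\tag{3}$$

With $Z=SU$, we have

$$R_iU=\begin{cases}(P_iAU-AUQ_i)+ZQ_i,&A\text{ by rows, }B\text{ by columns},\\ A(P_iU-UQ_i)+ZQ_i,&\text{both by columns},\\ -(P_iU-UQ_i)B+P_iZ,&\text{both by rows}.\end{cases}$$

In each case the first term contributes at most $d\rho\|U\|$ by (3), and the second at most $d\|Z\|$ by (1).

In the remaining case we use Jung's theorem: a Euclidean set of diameter $d$ lies in a ball of radius $d/\sqrt2$. Let $o$ be the center of such a ball for the $p_i$. The ball contains their mean $0$, so $\|o\|\le d$. Now

$$HR\mathbf 1U=\sum_i(p_i-o)\otimes AP_iU+\sum_i(p_i-o)\otimes UQ_iB+o\otimes Z,$$

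and each of the two sums has norm at most $\rho d\|U\|/\sqrt2$. □

## 3. PROBLEM FORMULATION AND ALGORITHM

### 3.1 Problem formulation

The agents seek a minimizer of $\|AX+XB-C\|$. The equation need not be solvable, and the minimizer need not be unique.

**Definition 1.** For $0<\sigma\le\rho$, the class $\mathcal P(\rho,\sigma)$ consists of the pairs $(A,B)$ such that $\|A\|_2,\|B\|_2\le\rho$, $S\ne0$, and every nonzero singular value of $S$ is at least $\sigma$.

Suprema over this class are taken with the dimensions, the blocks and the decomposition fixed.

A *coupling* is a triple of scalar matrices $(N,K,W)$, with $W$ symmetric positive semidefinite, such that $\ker N^\top=\ker K=\ker W=\mathrm{span}\{\mathbf 1\}$. With $\mathbf c=\mathrm{col}\{\bar C_i\}$, consider

$$\min_{\mathbf x,\mathbf m}\ \tfrac12\|R\mathbf x+N\mathbf m-\mathbf c\|^2+\tfrac12\langle\mathbf x,W\mathbf x\rangle\quad\text{s.t.}\quad K\mathbf x=0.\tag{4}$$

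Feasibility means $\mathbf x=\mathbf 1X$, and minimizing over $\mathbf m$ then leaves $\|SX-C\|^2/(2n)$. Thus (4) has minimizers, and they give exactly the least squares solutions.

### 3.2 Algorithm

The primal-dual flow of (4) is

$$\begin{cases}\dot{\mathbf x}=-R^\top(R\mathbf x+N\mathbf m-\mathbf c)-W\mathbf x-K^\top\boldsymbol\lambda,\\ \dot{\mathbf m}=-N^\top(R\mathbf x+N\mathbf m-\mathbf c),\\ \dot{\boldsymbol\lambda}=K\mathbf x.\end{cases}\tag{5}$$

Its equilibria are the primal-dual solutions of (4). Algorithm 1 of Cheng et al. (2020), written in their equation (18), is the case $N=K=W=L$. We call it the *Laplacian flow*. Separate positive gains on the three equations can be absorbed into the coupling by rescaling time, $\mathbf m$ and $\boldsymbol\lambda$.

## 4. CONVERGENCE PERFORMANCE

We first put the error dynamics in compact form. Define

$$F=\begin{bmatrix}R&N\\W^{1/2}&0\end{bmatrix},\qquad E=\begin{bmatrix}K&0\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}F^\top F&E^\top\\-E&0\end{bmatrix}.$$

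From now on, $z=(\mathbf x,\mathbf m)$ and $u=(z,\boldsymbol\lambda)$ denote deviations from the equilibrium nearest to the initial state. Then

$$\dot u=-\mathcal Au,\qquad \tfrac{d}{dt}\|u\|^2=-2\|Fz\|^2.\tag{6}$$

Both $\mathcal A$ and $\mathcal A^\top$ have kernel $(\ker F\cap\ker E)\times\ker E^\top$. Therefore the error $u^t$ starts and stays in

$$\mathcal U=\mathcal Z\times\mathrm{range}\,E,\qquad \mathcal Z=(\ker F\cap\ker E)^\perp.$$

**Definition 2.** The *time constant* $T$ is the reciprocal of the smallest real part of an eigenvalue of $\mathcal A$ on $\mathcal U$. The *half-life* $T_{1/2}$ is the least $t$ such that $\|u^t\|\le\|u^0\|/2$ for all $u^0\in\mathcal U$.

Thus $1/T$ is the exact asymptotic exponential rate. Neither quantity depends on $C$.

Let $\Pi$ be the orthogonal projection onto $\ker E$, and set

$$\tau=\|(F\Pi)^+\|_2^2=\max_{0\ne z\in\mathcal Z\cap\ker E}\frac{\|z\|^2}{\|Fz\|^2},\tag{7}$$

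$$\nu=\|FE^+\|_2,\qquad\omega=\|W^+\|_2,\qquad\eta=\nu^2+\omega.$$

Here $1/\tau$ is the smallest nonzero curvature of (4) along its feasible set. Since $(I-\Pi)z$ is the disagreement part of $\mathbf x$,

$$\|(I-\Pi)z\|^2\le\omega\langle\mathbf x,W\mathbf x\rangle\le\omega\|Fz\|^2\quad\text{for all }z.\tag{8}$$

### 4.1 The rate for a given equation

Put $h=((F\Pi)^+)^\top z$ and $y=E^+\boldsymbol\lambda$. For $\theta\ge3\eta$, we use the Lyapunov function

$$V=\|h\|^2+2\langle Fy,h\rangle+4\langle y,z\rangle+\theta\|u\|^2.\tag{9}$$

The term $\langle y,z\rangle$ is a cross term of the kind used by Qu and Li (2019). The first two terms are what make the leading constant exact. Lemma 2 bounds $V$, and Lemma 3 bounds its derivative.

**Lemma 2.** On $\mathcal U$, $(\theta-2\eta)\|u\|^2\le V\le(\tau+\theta+2\eta)\|u\|^2$.

**Proof.** We have $\|h\|\le\sqrt\tau\|z\|$ and $\|Fy\|\le\nu\|\boldsymbol\lambda\|$. The first two terms of (9) add up to $\|h+Fy\|^2-\|Fy\|^2$, which therefore lies between $-\nu^2\|u\|^2$ and $(\tau+\nu^2)\|u\|^2$.

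Since $\Pi y=0$, inequality (8) gives $\|y\|\le\nu\sqrt\omega\|\boldsymbol\lambda\|$. Hence $4|\langle y,z\rangle|\le2\nu\sqrt\omega\|u\|^2\le\eta\|u\|^2$. Adding the bounds and using $\nu^2\le\eta$ proves the claim. □

**Lemma 3.** Along (6) in $\mathcal U$, $\dot V\le-2\|u\|^2$.

**Proof.** Write $g=Fz$ and $\delta=(I-\Pi)z$, and let $\Pi'$ be the orthogonal projection onto $\mathrm{range}(F\Pi)$. From $((F\Pi)^+)^\top=((F\Pi)^+)^\top\Pi$ and $\Pi E^\top=0$, we get $\dot h=-\Pi'g$. Also $\dot y=\delta$, $Ey=\boldsymbol\lambda$ and $\Pi'h=h$.

The vector $(F\Pi)^\top h$ is the projection of $z$ onto $\mathcal Z\cap\ker E$. It equals $\Pi z$ because $z\in\mathcal Z$. Consequently $\langle g,h\rangle=\|\Pi z\|^2+\langle F\delta,h\rangle$, and

$$\begin{aligned}\tfrac12\tfrac d{dt}\|h\|^2&=-\|\Pi z\|^2-\langle F\delta,h\rangle,\\ \tfrac d{dt}\langle Fy,h\rangle&=\langle F\delta,h\rangle-\langle Fy,\Pi'g\rangle,\\ \tfrac d{dt}\langle y,z\rangle&=\|\delta\|^2-\langle Fy,g\rangle-\|\boldsymbol\lambda\|^2.\end{aligned}$$

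The terms $\langle F\delta,h\rangle$ cancel. By (6) and (8),

$$\begin{aligned}\tfrac12\dot V&=-\|u\|^2+3\|\delta\|^2-\|\boldsymbol\lambda\|^2-\langle Fy,\Pi'g+2g\rangle-\theta\|g\|^2\\&\le-\|u\|^2+(3\omega-\theta)\|g\|^2-\|\boldsymbol\lambda\|^2+3\nu\|\boldsymbol\lambda\|\|g\|\\&\le-\|u\|^2+\big(3\omega+\tfrac94\nu^2-\theta\big)\|g\|^2\le-\|u\|^2.\qquad\square\end{aligned}$$

**Theorem 1.** For all data and every coupling, the flow (5) satisfies

$$\|u^t\|^2\le2e^{-t/(\tau+4\eta)}\|u^0\|^2,\tag{10}$$

$$|T-\tau|\le5\eta,\qquad \tau/2\le T_{1/2}\le3(\tau+4\eta).\tag{11}$$

If $\tau\ge4\nu^2$, then $\mathcal A$ has a real eigenvalue $1/s$ with $\tau-2\nu^2\le s\le\tau$. If moreover $s>\|N^+\|_2^2$, a corresponding eigenvector has $\mathbf x\ne0$.

**Proof.** *Upper bounds.* Lemmas 2 and 3 give $\dot V\le-2V/(\tau+\theta+2\eta)$. The choice $\theta=3\eta$ yields $0<T\le\tau+5\eta$. The choice $\theta=\tau+6\eta$ yields (10), and hence $T_{1/2}\le(\tau+4\eta)\ln8$.

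*Lower bound on the half-life.* Let $z_0$ be a unit maximizer in (7), and start from $u^0=(z_0,0)$. Since $Ez_0=0$, we have $\frac d{dt}\langle z_0,z\rangle=-\langle Fz_0,Fz\rangle$. By (6), $\int_0^\infty\|Fz\|^2dt\le1/2$. Therefore

$$\|u^t\|\ge\langle z_0,z^t\rangle\ge1-\sqrt{t/(2\tau)},$$

which exceeds $1/2$ for $t<\tau/2$.

*A slow eigenvalue.* Suppose $\tau\ge4\nu^2$. We use a minimax argument for a quadratic pencil, in the tradition of Duffin (1955). For $s>0$, consider the quadratic form

$$q_s(z)=\|Fz\|^2-\|z\|^2/s-s\|Ez\|^2\quad\text{on }\mathcal Z.$$

Let $k=\mathrm{rank}\,E$, and let $f(s)$ be the $(k+1)$-th smallest eigenvalue of $q_s$. For $s>\tau$, the form is positive definite on $\mathcal Z\cap\ker E$, which has codimension $k$ in $\mathcal Z$. Thus $f(s)>0$.

Now take $s_0=\tau-2\nu^2$. Since $s_0\ge\tau/2$, we have $s_0/\tau+\nu^2/s_0\le1$. For $z=az_0+\delta$ with $a\in\mathbb R$ and $\delta\in\mathrm{range}\,E^\top$,

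$$\|Fz\|^2\le\Big(\frac{|a|}{\sqrt\tau}+\nu\|Ez\|\Big)^2\le\Big(\frac{s_0}\tau+\frac{\nu^2}{s_0}\Big)\Big(\frac{a^2}{s_0}+s_0\|Ez\|^2\Big)\le\frac{\|z\|^2}{s_0}+s_0\|Ez\|^2.$$

These vectors form a $(k+1)$-dimensional subspace of $\mathcal Z$, so $f(s_0)\le0$. By continuity, $f(s)=0$ for some $s\in[s_0,\tau]$.

Both $F^\top F$ and $E^\top E$ preserve $\mathcal Z$. Hence some nonzero $z\in\mathcal Z$ satisfies $F^\top Fz-sE^\top Ez=z/s$, and $u=(z,-sEz)\in\mathcal U$ satisfies $\mathcal Au=u/s$. If $\mathbf x=0$, this equation gives $N^\top N\mathbf m=\mathbf m/s$ with $\mathbf m\ne0$, and so $s\le\|N^+\|_2^2$.

We have shown that $T\ge\tau-2\nu^2$ when $\tau\ge4\nu^2$. Otherwise $\tau-5\eta<0<T$. This completes (11). □

### 4.2 The worst-case rate

We next express $\tau$ through the Sylvester operator. For $S\ne0$, let

$$\tau_0=n\max_{0\ne U\perp\ker S}\frac{n\|U\|^2+\|N^+R\mathbf 1U\|^2}{\|SU\|^2}.$$

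**Lemma 4.** If $S\ne0$, then $\tau\le\tau_0+\|N^+\|_2^2$. If $S$ is invertible, then also $\tau\ge\tau_0$.

**Proof.** Let $z=(\mathbf 1X,\mathbf m)\in\mathcal Z\cap\ker E$. Put $v=R\mathbf 1X+N\mathbf m$ and $U=S^+SX$. Then $\|Fz\|=\|v\|$, and the consensus part of $v$ is $v_0=\mathbf 1SU/n$, with $\|v_0\|^2=\|SU\|^2/n$.

Since $\mathbf 1^\top(v-R\mathbf 1U)=0$, the vector $z'=(\mathbf 1U,N^+(v-R\mathbf 1U))$ satisfies $Fz'=Fz$ and $Ez'=0$. So $z'-z$ is orthogonal to $z$, and

$$\|z\|\le\|z'\|\le\sqrt{\tau_0}\,\|v_0\|+\|N^+\|_2\|v-v_0\|\le\big(\tau_0+\|N^+\|_2^2\big)^{1/2}\|v\|.$$

If $S$ is invertible, then $\ker F\cap\ker E=\{0\}\times\ker N$. For every $U$, the vector $z=(\mathbf 1U,-N^+R\mathbf 1U)$ then lies in $\mathcal Z\cap\ker E$ and has $\|Fz\|^2=\|SU\|^2/n$. This gives $\tau\ge\tau_0$. □

By Lemmas 1 and 4, every pair in $\mathcal P(\rho,\sigma)$ satisfies

$$\tau\le\frac{n\big(n+(\gamma\rho+\sigma)^2d(N^+)^2\big)}{\sigma^2}+\|N^+\|_2^2,\tag{12}$$

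$$\nu^2\le\|RK^+\|_2^2+\|W^{1/2}K^+\|_2^2\le4\rho^2d\big((K^+)^\top\big)^2+\|W^{1/2}K^+\|_2^2.\tag{13}$$

For the lower bounds we use the pair

$$A=\rho I,\qquad B=(\sigma-\rho)I.\tag{14}$$

It belongs to $\mathcal P(\rho,\sigma)$ and has $S=\sigma I$. Let $p_i,p_j$ be columns of $N^+$ at distance $d(N^+)$, and choose $U=P_iUQ_j$ of unit norm. In all eight decompositions, $R_iU=\rho U$, $R_jU=(\sigma-\rho)U$, and the other $R_kU$ vanish. Hence $N^+R\mathbf 1U=(\rho(p_i-p_j)+\sigma p_j)\otimes U$. By (1) and Lemma 4, the pair (14) has

$$\|R\|_2\ge\rho,\qquad\tau\ge\frac{n\big(n+(\rho-\sigma)^2d(N^+)^2\big)}{\sigma^2}.\tag{15}$$

**Theorem 2.** Consider the Laplacian flow on any connected weighted graph, with any decomposition. Suppose $\varepsilon=\sigma/\min\{\rho,\sqrt n\}\le1/6$, and put

$$T_*=\frac{n(n+\rho^2D^2)}{\sigma^2}.$$

Then

$$(1-4\varepsilon)\,T_*\le\sup_{\mathcal P(\rho,\sigma)}T\le\gamma^2(1+7\varepsilon)\,T_*.\tag{16}$$

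Every pair in the class satisfies $\|u^t\|^2\le2e^{-t/(4T_*)}\|u^0\|^2$. For the pair (14), the error in the estimates $X_i$ on some trajectory is exactly $\mathbf x^t=e^{-t/s}\mathbf x^0$, with $\mathbf x^0\ne0$ and $s\ge(1-4\varepsilon)T_*$.

**Proof.** Put $a=\varepsilon^2T_*$. The definition of $\varepsilon$ gives $a\ge nD^2$ and $a\ge n+\rho^2D^2\ge2$. By (1),

$$\|L^+\|_2^2\le a/2,\qquad \omega=\|L^+\|_2\le\sqrt{a/2}\le a/2.$$

Since $\|L^{1/2}L^+\|_2^2=\omega$, inequality (13) gives $\nu^2\le4\rho^2D^2+\omega\le9a/2$. Thus $\eta\le5a$.

By (12), $\tau\le\gamma^2(1+\varepsilon)^2T_*+a/2$. Theorem 1 now gives

$$T\le\tau+5\eta\le\gamma^2\big(1+2\varepsilon+\tfrac{53}2\varepsilon^2\big)T_*\le\gamma^2(1+7\varepsilon)T_*.$$

Likewise $\tau+4\eta\le\big(2(1+\varepsilon)^2+\frac{41}2\varepsilon^2\big)T_*\le4T_*$, so (10) gives the stated decay estimate.

For the pair (14), inequality (15) gives $\tau\ge(1-\varepsilon)^2T_*\ge18\varepsilon^2T_*\ge4\nu^2$. Theorem 1 supplies a real eigenvalue $1/s$ with

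$$s\ge\big((1-\varepsilon)^2-9\varepsilon^2\big)T_*\ge(1-4\varepsilon)T_*.$$

Finally, $s\ge T_*/3>a/2\ge\|L^+\|_2^2$, so the eigenvector has $\mathbf x\ne0$. □

### 4.3 The limit of improvement by other couplings

Multiplying a vector field by a constant only changes the clock. We therefore compare couplings by the half-life multiplied by the Lipschitz constant:

$$J(N,K,W)=\sup_{\mathcal P(\rho,\sigma)}\|\mathcal A\|_2\,T_{1/2}.$$

Choose a spanning tree of the graph, with degrees $d_i$. Let $\Gamma\in\mathbb R^{n\times(n-1)}$ have one column $(e_i-e_j)/\sqrt{d_i+d_j}$ for each tree edge $\{i,j\}$. This is a variant of the Metropolis weights used in consensus (see Olshevsky, 2017). The *tree coupling* is

$$N=\rho\Gamma,\qquad K=\rho^2\Gamma^\top,\qquad W=\rho^2\Gamma\Gamma^\top.$$

Root the tree, and let each non-root agent store the blocks of $\mathbf m$ and $\boldsymbol\lambda$ belonging to the edge to its parent. Then (5) needs only exchanges between neighbors and at most three state matrices per agent, like the Laplacian flow. The design uses $\rho$ but not $\sigma$.

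**Theorem 3.** Let $0<\sigma\le\rho$. For every decomposition, the following statements hold.

1) Every coupling, including couplings that ignore the graph, has $J\ge n^2\rho^2/(2\sigma^2)$.

2) On every connected graph, the tree coupling has $J\le1500\,n^2\rho^2/\sigma^2$.

3) If $N$ is the Laplacian of a ring with $n\ge3$ and any positive weights, then $J\ge n^4(\rho-\sigma)^2/(4\pi^4\sigma^2)$.

**Proof.** 1) We have $\|\mathcal A\|_2\ge\|F\|_2^2\ge\max\{\|R\|_2^2,\|N\|_2^2\}$. For the pair (14), inequalities (11) and (15) give $\|\mathcal A\|_2\ge\rho^2$ and $T_{1/2}\ge n^2/(2\sigma^2)$.

2) Summing $(v_i-v_j)^2/(d_i+d_j)\le v_i^2/d_i+v_j^2/d_j$ over the tree edges gives $\|\Gamma\|_2\le1$. Hence

$$\|\mathcal A\|_2\le\|R\|_2^2+\|N\|_2^2+\|W\|_2+\|K\|_2\le7\rho^2.$$

The unique solution of $\Gamma w=e_i-e_j$ is supported on the tree path from $i$ to $j$. Its squared norm is the sum of $d_k+d_l$ over the edges $\{k,l\}$ of that path, which is at most $2\sum_kd_k<4n$. Thus $d(\Gamma^+)^2\le4n$, and (1) gives $\|N^+\|_2^2=\omega\le2n^2/\rho^2$. Also $\|W^{1/2}K^+\|_2^2=1/\rho^2$.

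By (12) and (13),

$$\tau\le\frac{\big(3+4(1+\sqrt2)^2\big)n^2}{\sigma^2}\le\frac{27n^2}{\sigma^2},\qquad\eta\le\frac{16n+1+2n^2}{\rho^2}\le\frac{11n^2}{\sigma^2}.$$

So $T_{1/2}\le213n^2/\sigma^2$ by (11), and the claim follows.

3) Let $\bar w$ be the largest edge weight. Comparison with a single edge gives $\ell_n\ge2\bar w$. Comparison with the uniformly weighted ring gives $\ell_2\le4\pi^2\bar w/n^2$. By (1), $nD^2\ge2/\ell_2^2$. For the pair (14), inequalities (11) and (15) therefore give

$$\|\mathcal A\|_2T_{1/2}\ge\frac{\ell_n^2\tau}2\ge\frac{\ell_n^2}{\ell_2^2}\,\frac{(\rho-\sigma)^2}{\sigma^2}\ge\frac{n^4(\rho-\sigma)^2}{4\pi^4\sigma^2}.\qquad\square$$

**Remark 1.** Theorem 3 concerns the family (5). It makes no claim about methods with momentum, additional states or data-dependent preconditioning.

## 5. EXAMPLES

All three examples concern the Laplacian flow.

**Example 1 (the previously stated rate).** Theorem 1 of Cheng et al. (2020) asserts that $\|u^t\|^2$ is at most a constant times $\exp\big(-\kappa t/(\|R\|_2^2+2\ell_n)\big)$. Here $\kappa$ is the smallest nonzero eigenvalue of

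$$\mathrm{diag}\{(R^\top R+L)^2,\ LRR^\top L,\ L^2\}.$$

Take $n=m=r=2$, one edge of unit weight, and

$$A=\mathrm{diag}(1,2),\qquad B=\mathrm{diag}(1,\sigma-1),\qquad0<\sigma\le1/10.$$

The flow decouples over the four entries of $X$. On these entries, $(R_1,R_2)$ takes the values $(2,0)$, $(1,\sigma-1)$, $(1,2)$ and $(0,1+\sigma)$.

In each case $b=R_1^2+R_2^2\ge1$. The $2\times2$ matrix $R^\top R+L$ has trace $b+2$ and determinant at least $b$, so its eigenvalues are at least $1/3$. The nonzero eigenvalues of $LRR^\top L$ and $L^2$ are $2b$ and $4$. Thus $\kappa\ge1/9$. Since $\|R\|_2=\ell_n=2$, the assertion would imply $T\le144$.

However, Lemma 4 gives $\tau\ge4/\sigma^2$, while $\nu^2\le\|R\|_2^2/4+1/2=3/2$. By Theorem 1,

$$T\ge4/\sigma^2-3\ge397,$$

and $T\to\infty$ as $\sigma\to0$. The step that fails is the last inequality in their equation (39), which omits the cross terms between the three variables. Their qualitative conclusion of exponential convergence remains true, by (10).

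**Example 2 (the effect of the graph).** With unit weights, $D^2=2/n^2$ for the complete graph and $D^2=n(n^2-1)/12$ for the path. On the path, $T_*=n^2\big(1+\rho^2(n^2-1)/12\big)/\sigma^2$.

The Laplacian spectrum does not determine the order of $T_*$. Let $n$ be even and $0<\xi<1$. Let $v\perp\mathbf 1$ be a unit vector with all $v_iv_j\ge-1/n$. Then

$$L=I-\mathbf 1\mathbf 1^\top/n-(1-\xi)vv^\top$$

is the Laplacian of a complete graph with positive weights, and its spectrum is $\{0,\xi,1,\dots,1\}$. It has

$$D^2=2+(\xi^{-2}-1)\max_{i,j}(v_i-v_j)^2.$$

The maximum is $n/(n-1)$ when $v$ is proportional to $(n-1,-1,\dots,-1)$. It is $4/n$ when $v$ has entries $\pm1/\sqrt n$. For small $\xi$, these two cospectral graphs have values of $T_*$ that differ by a factor greater than $n/4$.

**Example 3 (the effect of the decomposition).** The eight decompositions share the worst-case order, but they can differ greatly on one equation. Choose agents $i,j$ at biharmonic distance $D$, and coordinates $k,l\in\{1,\dots,m\}$ in their respective blocks. Put

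$$v=(e_k-e_l)/\sqrt2,\qquad A=\sigma I+(\rho-\sigma)vv^\top,\qquad B=0.$$

Let $\sigma\to0$ with $\rho$ and the graph fixed. By (13), $\eta$ stays bounded, so $T=\tau_0+O(1)$ by Theorem 1 and Lemma 4.

If $A$ is split by rows, then $R_qU=P_qSU$ for every agent $q$. Hence $\|L^+R\mathbf 1U\|\le D\|SU\|$, and $\sigma^2T\to n^2$.

If $A$ is split by columns, take $U=(e_k+e_l)e_1^\top/\sqrt2$, for which $SU=\sigma U$. Then $R_iU$ and $-R_jU$ both tend to $\rho ve_1^\top/2$, and the other $R_qU$ vanish. Hence $\liminf\sigma^2T\ge n^2+n\rho^2D^2/4$.

On the unit-weight path, the column decomposition is therefore slower in the limit by a factor of at least $1+\rho^2(n^2-1)/48$.

## 6. CONCLUSION

For $\sigma\le\min\{\rho,\sqrt n\}/6$, the worst-case exponential rate of the flow of Cheng et al. (2020) has order $\sigma^2/(n(n+\rho^2D^2))$ on every connected weighted graph. For six decompositions, this expression is asymptotically exact as $\sigma\to0$. For the two that split $A$ by columns and $B$ by rows, we have determined the leading constant only within a factor of two. Other couplings can remove the dependence on the graph, but within this family the normalized worst-case half-life cannot fall below order $n^2\rho^2/\sigma^2$.

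## REFERENCES

Benzi, M. and Simoncini, V. (2006). On the eigenvalues of a class of saddle point matrices. *Numerische Mathematik*, 103, 173–196.

Cheng, S., Zeng, X., and Hong, Y. (2020). Distributed solving Sylvester equations with an explicit exponential convergence. In *Preprints of the 21st IFAC World Congress*.

Deng, W., Hong, Y., Anderson, B.D.O., and Shi, G. (2019a). Network flows that solve Sylvester matrix equations. arXiv:1911.08760.

Deng, W., Zeng, X., and Hong, Y. (2019b). Distributed computation for solving the Sylvester equation based on optimization. arXiv:1904.13054.

Ding, D. and Jovanović, M.R. (2019). Global exponential stability of primal-dual gradient flow dynamics based on the proximal augmented Lagrangian: A Lyapunov-based approach. arXiv:1910.00783.

Duffin, R.J. (1955). A minimax theory for overdamped networks. *Journal of Rational Mechanics and Analysis*, 4, 221–233.

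Li, M. and Nagahara, M. (2024). Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions. arXiv:2410.02192.

Lipman, Y., Rustamov, R.M., and Funkhouser, T.A. (2010). Biharmonic distance. *ACM Transactions on Graphics*, 29(3).

Olshevsky, A. (2017). Linear time average consensus and distributed optimization on fixed graphs. *SIAM Journal on Control and Optimization*, 55(6), 3990–4014.

Ozaslan, I.K. and Jovanović, M.R. (2023). Tight lower bounds on the convergence rate of primal-dual dynamics for equality constrained convex problems. In *62nd IEEE Conference on Decision and Control*.

Ozaslan, I.K., Patrinos, P., and Jovanović, M.R. (2024). Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems. arXiv:2408.15969.

Qu, G. and Li, N. (2019). On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, 3(1), 43–48.

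Yi, Y., Yang, B., Zhang, Z., and Patterson, S. (2018). Biharmonic distance and the performance of second-order consensus networks with stochastic disturbances. In *American Control Conference*. arXiv:1709.02790.

Zeng, X., Liang, S., Hong, Y., and Chen, J. (2019). Distributed computation of linear matrix equations: An optimization perspective. *IEEE Transactions on Automatic Control*, 64(5), 1858–1873.
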